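\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mkvc}{\textsc{max $k$-vertex cover}}
\newcommand{\opt}{\mathrm{opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{A short proof that maximum $k$-vertex cover in bipartite graphs is combinatorially approximable within ratio~3/4}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a combinatorial algorithm with approximation ratio~$3/4$ for \mkvc{} in bipartite graphs. This reproves and strengthens a theorem of Paschos, who obtained ratio~$0.7$. For each way of dividing~$k$ between the two color classes, the algorithm builds one solution by sorting three times. The ratio follows by summing two one-line inequalities over one color class.
\end{abstract}

\section{Introduction}

Given a graph with $n$ vertices and $m$ edges and a positive integer $k\leqslant n$, \mkvc{} asks for $k$ vertices that together touch as many edges as possible. Restricting the input to bipartite graphs leaves the problem \textbf{NP}-hard~\cite{AS14,CMPS}.

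The greedy algorithm has ratio $1-1/e$~\cite{HP}. By rounding a linear program, Ageev and Sviridenko~\cite{AS99} reached~$3/4$ in all graphs, and Caskurlu et al.~\cite{CMPS} reached~$8/9$ in bipartite graphs. Semidefinite programming gives~$0.92$ in all graphs; see~\cite{Man}.

Bonnet, Escoffier, Paschos and Stamoulis~\cite{BEPS} and Paschos~\cite{P18} asked how much can be guaranteed in bipartite graphs by \emph{combinatorial} algorithms, which solve no such programs. The main theorem of~\cite{P18} gives ratio~$0.7$. Its proof compares five solutions through eight bounds in seven parameters, which are then eliminated one after another. In~\cite{BEPS} there is a short proof of ratio~$2/3$ and computer-assisted evidence for~$0.821$. The abstract of the journal version also reports a proved ratio of $34/47\approx 0.723$; we have not examined that proof. A later preprint~\cite{P19} announces an approximation scheme that repeatedly improves a given approximation algorithm. We use none of these results.

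The aim of this note is a short, self-contained proof of the theorem of~\cite{P18}, through a different algorithm that has ratio~$3/4$. The solutions in~\cite{P18} start from the vertices of highest degree in one color class, so the analysis has to follow how these vertices overlap with the optimum. We instead spread the budget of that class over its vertices, by an explicit formula in their degrees. The loss can then be bounded vertex by vertex, wherever the optimum lies, and there are no competing solutions to balance.

Several ingredients are borrowed. Guessing how the optimum divides between the classes, and completing a solution greedily inside one class, come from~\cite{BEPS,P18}. Our formula is the classical water-filling allocation, used for instance in security games~\cite{KJT}. The function~$F$ below is a restriction of the multilinear objective of~\cite{AS99}, and the constant~$3/4$ comes, as it does there, from $x(1-x)\leqslant 1/4$. Our contribution is to show that, in bipartite graphs, water-filling on the degrees of one class can replace the linear program.

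\section{Preliminaries}

Let $B(V_1,V_2,E)$ be the input graph. We write $d(u)$ for the degree of~$u$, and $\delta(S)$ for the number of edges covered by a vertex set~$S$. We may assume that no vertex is isolated: if there are at most $k$ non-isolated vertices we can cover every edge, and otherwise the isolated ones can be deleted.

Fix an optimal solution~$O$, and put $\opt=\delta(O)$, $O_i=O\cap V_i$ and $k_i=|O_i|$ for $i=1,2$. For $Y\subseteq V_2$ and $u\in V_1$, let $r_Y(u)$ be the number of edges at~$u$ that $Y$ does not cover. Since $V_1$ is independent,
\begin{equation}\label{cover}
\delta(X\cup Y)=\delta(Y)+\sum_{u\in X}r_Y(u)\qquad\text{for all } X\subseteq V_1,\ Y\subseteq V_2 .
\end{equation}

\section{The algorithm~\ldots}

The algorithm performs the following steps for every pair of integers $(k_1,k_2)$ with $k_1+k_2=k$ and $0\leqslant k_i\leqslant|V_i|$, and outputs the best set $T_1\cup T_2$ found. Ties are broken arbitrarily.
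\begin{enumerate}
\item Let $d_1\geqslant\dots\geqslant d_p$ be the degrees of the vertices of~$V_1$. Put
\[
\lambda=\max_{1\leqslant j\leqslant p}\ \frac{j-k_1}{1/d_1+\dots+1/d_j},
\qquad
x_u=\max\Bigl\{0,\,1-\frac{\lambda}{d(u)}\Bigr\}\quad(u\in V_1).
\]
\item Give each $v\in V_2$ the score $\sum_{u:\,uv\in E}(1-x_u)$. Let $T_2$ consist of the $k_2$ vertices of~$V_2$ with the highest scores.
\item Let $T_1$ consist of the $k_1$ vertices $u\in V_1$ with the largest values of~$r_{T_2}(u)$.
\end{enumerate}
In total this takes $O(k(m+n\log n))$ arithmetic operations and comparisons, on rationals of polynomial length. From now on we consider only the run in which $(k_1,k_2)$ is the pair given by~$O$.

The threshold~$\lambda$ is chosen so that the shares~$x_u$ use up exactly the budget~$k_1$.

\begin{lemma}\label{shares}
We have $0\leqslant x_u\leqslant 1$ for all $u\in V_1$, and $\sum_{u\in V_1}x_u=k_1$.
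\end{lemma}

\begin{proof}
Taking $j=p$ shows that $\lambda\geqslant0$, which gives the first claim. By the choice of~$\lambda$, the largest of the partial sums $\sum_{i=1}^{j}(1-\lambda/d_i)$, $0\leqslant j\leqslant p$, equals~$k_1$. The terms are nonincreasing, so the largest partial sum is the sum of the positive terms, namely $\sum_u x_u$.
\end{proof}

For $Y\subseteq V_2$, count $1$ for each edge covered by~$Y$, and $x_u$ for each other edge, where $u$ is its endpoint in~$V_1$. The total is
\begin{equation}\label{F}
F(Y)\;=\;\delta(Y)+\sum_{u\in V_1}x_u\,r_Y(u)\;=\;\sum_{u\in V_1}x_u\,d(u)+\sum_{v\in Y}\ \sum_{u:\,uv\in E}(1-x_u).
\end{equation}

\begin{lemma}\label{greedy}
$\delta(T_1\cup T_2)\geqslant F(T_2)\geqslant F(O_2)$.
\end{lemma}

\begin{proof}
The sum of the $k_1$ largest numbers in a list is at least any linear combination of the list whose coefficients lie in $[0,1]$ and add up to~$k_1$. So Lemma~\ref{shares} and~\eqref{cover} give the first inequality. By~\eqref{F}, $F(Y)$ is a constant plus the total score of~$Y$, which gives the second.
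\end{proof}

\section{\ldots\ and its ratio}

\begin{theorem}
In bipartite graphs, the algorithm above covers at least $\frac34\,\opt$ edges. In particular, \mkvc{} in bipartite graphs has a polynomial-time combinatorial algorithm with ratio at least~$0.7$.
\end{theorem}

\begin{proof}
By Lemma~\ref{greedy}, it suffices to show that $\opt-F(O_2)\leqslant\opt/4$. Write $r=r_{O_2}$. By~\eqref{cover} and~\eqref{F},
\begin{equation}\label{loss}
\opt-F(O_2)=\sum_{u\in O_1}(1-x_u)\,r(u)-\sum_{u\in V_1\setminus O_1}x_u\,r(u).
\end{equation}
The definition of~$x_u$ gives $(1-x_u)\,d(u)\leqslant\lambda$, with equality whenever $x_u>0$. Since $0\leqslant r(u)\leqslant d(u)$ and $x_u(1-x_u)\leqslant\frac14$, every $u\in V_1$ satisfies
\begin{align*}
(1-x_u)\,r(u)&\leqslant(1-x_u)^2d(u)+x_u(1-x_u)\,d(u)\leqslant\lambda(1-x_u)+\tfrac14\,d(u),\\
x_u\,r(u)&\geqslant x_u(1-x_u)\,d(u)-x_u(1-x_u)\bigl(d(u)-r(u)\bigr)\geqslant\lambda x_u-\tfrac14\bigl(d(u)-r(u)\bigr).
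\end{align*}
Substituting these bounds into~\eqref{loss} gives
\[
\opt-F(O_2)\leqslant\lambda\Bigl[k_1-\sum_{u\in V_1}x_u\Bigr]
+\frac14\Bigl[\,\sum_{u\in O_1}d(u)+\sum_{u\in V_1\setminus O_1}\bigl(d(u)-r(u)\bigr)\Bigr].
\]
The first bracket is zero by Lemma~\ref{shares}. The second counts the edges covered by~$O_1$ and then the remaining edges covered by~$O_2$, so it equals~$\opt$.
\end{proof}

\end{document}
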